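# Convergence and Divergence of the Composite Augmented Lagrangian Method in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic composite augmented Lagrangian method (SCAL) of Li, Zhao, Chen and Wen takes gradient steps on a value function, a slack function and a multiplier, with targets that are refreshed every $T$ steps. Its existing theory concerns a different iteration, which has no value target. We ask whether SCAL itself converges when the three functions are stored in tables. The method has a unique equilibrium, which solves a thresholded Bellman equation. With a sufficiently long target period it converges linearly for every discount factor $\gamma$, and the period needed for local convergence has exact order $\log\frac1{1-\gamma}$. With a fixed period and small step sizes, all nondegenerate equilibria are stable if and only if $\gamma\le(3-\frac1{\beta\mu})^{-1/2}$, where $\beta$ and $\mu$ are the penalty parameters. This threshold does not depend on the ratios of the step sizes. For $\gamma$ near one, the values can grow exponentially on a deterministic problem with six states and zero rewards.

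## 1. Introduction

The optimal value function of a Markov decision process (MDP) solves a linear program (LP) [18], so methods of constrained optimization can be applied to reinforcement learning (RL). The augmented Lagrangian method (ALM) is a natural candidate, since it converges for every penalty parameter [19]. However, its quadratic term is the square of a conditional expectation, and a direct unbiased estimate of its gradient needs two independent successor states.

Li, Zhao, Chen and Wen [15] proposed SCAL to avoid this requirement. They merge the two steps of ALM into one penalized objective and evaluate the successor state with a target network. Their convergence theorems treat the objective before the value target is introduced, and they rest on the equivalence between ALM and the proximal point method. Section 3 shows that the target removes the transition term from the dual constraint, so this equivalence is lost. More recently, Park et al. [17] applied ALM to a lifted Bellman LP and characterized its fixed points in the absence of stop-gradients. To our knowledge, it has not been determined whether the iteration that SCAL runs converges, even for tables.

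One might expect the tabular case to be harmless. Tabular Q-learning converges without a target network [20], and the classical divergence example of Baird [3] uses function approximation. Accordingly, the stabilizing effect of target networks has mainly been studied under function approximation [6, 8, 23]. For instance, Lee [12] shows that linear Q-learning with a long target period converges when projected value iteration satisfies a joint spectral radius condition. Antrobius and Zhang [1] give a divergence example for differential temporal-difference learning, a linear method for average rewards. The difference between the value and the slack in SCAL resembles the dueling decomposition of an action value. Tabular dueling methods are studied in [7], and a convergence condition is given in [13]. These methods have neither multipliers nor sign constraints.

In this work we study the tabular iteration directly and obtain the following results.

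- **Convergence.** SCAL has exactly one equilibrium, and its policy is optimal once the penalty exceeds a finite level (Proposition 3.2). For every $\gamma<1$ and every bounded set of initial points, a sufficiently long target period gives linear convergence (Theorem 4.3). No spectral or nondegeneracy assumption is needed.
- **Sharp stability conditions.** For a fixed period and small steps, local stability is guaranteed exactly when
$$\gamma\le\gamma_c:=\Big(3-\frac1{\beta\mu}\Big)^{-1/2}$$
(Theorem 4.5). This number lies between $1/\sqrt3$ and $1/\sqrt2$. For fixed steps and weights, a period of order $\log\frac1{1-\gamma}$ is sufficient for local convergence, and this order cannot be improved (Theorem 4.6).
- **Divergence.** For all penalty parameters, step-size ratios and periods, there is a deterministic six-state MDP on which the values diverge exponentially when the steps are small. This holds for an open set of initial points, and also with sampled gradients (Theorem 4.9).

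Section 2 states the iteration and Section 3 identifies its equilibrium. Section 4 contains the convergence, stability and divergence theorems.

## 2. Preliminaries

### 2.1. LP Formulation

Let $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and initial distribution $\rho_0>0$. Write
$$(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s'),\qquad \delta_V(s,a)=r(s,a)+\gamma(PV)(s,a)-V(s).$$
The optimal value function $V^*$ solves
$$\min_{V,\;h\ge0}\ \sum_s\rho_0(s)V(s)\quad\text{s.t.}\quad\delta_V+h=0 .$$
We put $Q^*=r+\gamma PV^*$ and fix a deterministic optimal policy $\pi^*$. State-action pairs are sampled from a fixed distribution $w>0$.

### 2.2. The Composite ALM

Given targets $\bar V$ and $\bar x$, the objective of SCAL [15, Section 4] is
$$\sum_s\rho_0V+\sum_{s,a}w\Big[\frac1\mu xZ+\frac\beta2(x-Z)^2\Big],\qquad Z=\bar x+\mu(h+r+\gamma P\bar V-V).$$
Its minimizer in the multiplier $x$ is $\lambda Z$, where
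$$\lambda=1-\frac1{\beta\mu}.$$
Since $x$ is meant to approximate $Z$, we assume throughout that $\beta\mu>1$, that is, $\lambda\in(0,1)$.

We measure $x,\bar x,Z$ in units of $\mu$ and divide the objective by $\beta\mu^2$. With $y=(V,h,x)$ and $b=\rho_0/(\beta\mu^2)$, it becomes the convex function
$$f(y;\bar y)=\sum_sbV+\frac12\sum_{s,a}w\,(x^2-2\lambda xZ+Z^2),\qquad Z=\bar x+h+r+\gamma P\bar V-V. \tag{2.1}$$
One step of tabular SCAL is the simultaneous update
$$\begin{aligned}
V&\leftarrow V+\eta_V\Big(\sum_aw(Z-\lambda x)-b\Big),\\
h&\leftarrow[h-\eta_hw(Z-\lambda x)]_+,\\
x&\leftarrow x-\eta_xw(x-\lambda Z).
\end{aligned}\tag{2.2}$$
This is a projected gradient step with step matrix $D=\operatorname{diag}(\eta_VI,\eta_hI,\eta_xI)$. A *period* consists of setting $\bar y=y$ and taking $T$ steps.

Unless stated otherwise, the gradients are exact. The *sampled gradient* of [15] is an average over a batch of independent unbiased terms. Each term is bounded by a constant times $|b|+|r|+|y|+|\bar y|$, and we use no other property of it. As in the analysis in [15], the multiplier has no sign constraint. We enforce $h\ge0$ by projection, and we do not model Adam, gradient clipping or a changing replay distribution.

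**Remark 2.1.** Multiplying $(w,b)$ by a constant and dividing $D$ by it does not change (2.2). We therefore allow unnormalized weights. Passing to $N$ disjoint copies of an MDP divides the normalized $w$ and $b$ by $N$, which amounts to dividing $D$ by $N$. Hence a counterexample for all small multiples of $D$, with exact gradients, gives a counterexample for $D$ itself.

## 3. The Equilibrium of SCAL

Fix a state and write $w_a=w(s,a)$. For $m>0$ and $q\in\mathbb R^{\mathcal A}$, let $\tau_m(q)$ be the unique $v$ with $\sum_aw_a[q_a-v]_+=m$. This is the usual threshold of the projection onto a simplex, which also appears in sparse MDPs [14]. For every $\mathcal I\subseteq\mathcal A$ we have $\sum_{a\in\mathcal I}w_a(q_a-v)\le m$, with equality for $\mathcal I=\{a:q_a>v\}$. Thus
$$\tau_m(q)=\max_{\emptyset\ne\mathcal I\subseteq\mathcal A}\frac{\sum_{a\in\mathcal I}w_aq_a-m}{\sum_{a\in\mathcal I}w_a}. \tag{3.1}$$
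In particular, $\tau_m$ is monotone and commutes with the addition of constants. We apply it state by state, with the masses
$$M=\frac b{1-\lambda^2},\qquad m=(1-\lambda)M=\frac{\rho_0}{\mu(2\beta\mu-1)}.$$

The first lemma solves the subproblem of one period.

**Lemma 3.1.** *Let $q=\bar x+r+\gamma P\bar V$. The unique minimizer of $f(\cdot;\bar y)$ over $h\ge0$ is given by*
$$V=\tau_M(q),\qquad h=[V-q]_+,\qquad Z=[q-V]_+,\qquad x=\lambda Z .$$

*Proof.* We have $x^2-2\lambda xZ+Z^2=(x-\lambda Z)^2+(1-\lambda^2)Z^2$ and $Z=q+h-V$. Minimizing over $x$ and then over $h\ge0$ gives the last three formulas. The derivative of the remaining function of $V(s)$ is $b-(1-\lambda^2)\sum_aw[q-V]_+$, which gives the first. ∎

A point $y$ is an *equilibrium* if the step (2.2) with $\bar y=y$ leaves it unchanged. Equivalently, $y$ minimizes $f(\cdot;y)$.

**Proposition 3.2.** *There is exactly one equilibrium $y^\circ$. With $\delta^\circ=\delta_{V^\circ}$, it satisfies*
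$$V^\circ=\tau_m(r+\gamma PV^\circ),\qquad h^\circ=[-\delta^\circ]_+,\qquad Z^\circ=\frac{[\delta^\circ]_+}{1-\lambda},\qquad x^\circ=\lambda Z^\circ. \tag{3.2}$$
*Let $\pi^\circ(a|s)\propto w(s,a)x^\circ(s,a)$ and $\epsilon^\circ=\frac1{1-\gamma}\max_s\frac{m(s)}{w(s,\pi^*(s))}$. Then*
$$V^*-\epsilon^\circ\le V^\circ\le V^{\pi^\circ}\le V^*.$$
*The policy $\pi^\circ$ is optimal if $\epsilon^\circ$ is at most the smallest positive entry of $V^*-Q^*$.*

*Proof.* By Lemma 3.1, an equilibrium satisfies $Z=[\lambda Z+\delta_V]_+$, which is equivalent to $(1-\lambda)Z=[\delta_V]_+$. The condition $\sum_awZ=M$ then reads $\sum_aw[\delta_V]_+=m$. Hence the equilibria are the solutions of (3.2). The map $V\mapsto\tau_m(r+\gamma PV)$ is a $\gamma$-contraction in the maximum norm, so there is exactly one solution.

Since $\delta^\circ(s,\pi^*(s))\le m(s)/w(s,\pi^*(s))$, we have $V^*-V^\circ=(I-\gamma P_{\pi^*})^{-1}\delta^\circ_{\pi^*}\le\epsilon^\circ$. On the support of $\pi^\circ$ we have $\delta^\circ>0$. This gives $V^{\pi^\circ}\ge V^\circ$, and also $Q^*\ge r+\gamma PV^\circ>V^*-\epsilon^\circ$ on that support. ∎

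The last assertion is analogous to the exact regularization of linear programs [16]. Note that $\sum_awx^\circ=\lambda M$ is proportional to $\rho_0$, whatever the transition kernel. In general, therefore, $wx^\circ$ is not a multiple of an occupancy measure, and SCAL does not solve the dual LP.

## 4. Theoretical Analysis

### 4.1. Convergence under long target periods

We call $D$ *admissible* if the Hessian $H$ of $f(\cdot;\bar y)$ satisfies $H\prec D^{-1}$. In this subsection $D$ is admissible and $\|\cdot\|$ is the maximum norm. The letter $C$ denotes constants that depend only on $\lambda$, $D$, $|\mathcal A|$, $\min w$ and $\max w$. Put
$$\theta=\frac{1+\max\{\gamma,\lambda\}}2,\qquad\Lambda=\frac1{1-\theta}=2\max\Big\{\frac1{1-\gamma},\,\beta\mu\Big\}.$$
We repeatedly use the bound $\sum_{j<k}c^{k-1-j}\theta^j\le\Lambda\theta^k$ for $c\in\{\gamma,\lambda\}$.

The first lemma shows that the exact subproblem solutions converge, even with perturbed targets. It uses discounted sums of the values, a device from the analysis of dynamic policy programming and regularized value iteration [2, 11, 21]. Here the positive part destroys the exact recursion for these sums, but an inequality remains.

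**Lemma 4.1.** *Let $(V_0,Z_0)=(V^\circ,Z^\circ)$. For $0\le k<k_0$ let*
$$q_k=\lambda Z_k+r+\gamma PV_k+\epsilon_k,\qquad V_{k+1}=\tau_M(q_k),\qquad Z_{k+1}=[q_k-V_{k+1}]_+,$$
*where $\|\epsilon_k\|\le E\theta^k$. Then for $k\le k_0$,*
$$\|V_k-V^\circ\|\le2\Lambda^2E\theta^k,\qquad\|Z_k-Z^\circ\|\le C\Lambda^3E\theta^k.$$

*Proof.* Write $v_k=V_k-V^\circ$. Each $Z_k(s,\cdot)$ is nonnegative and has weighted sum $M(s)$. If $\mathcal I$ is the support of $Z_{k+1}(s,\cdot)$, then
$$M=\sum_{\mathcal I}w(q_k-V_{k+1})\le\lambda M+\sum_{\mathcal I}w(r+\gamma PV_k+\epsilon_k-V_{k+1}).$$
By (3.1), $V_{k+1}\le\tau_m(r+\gamma PV_k+\epsilon_k)$. Comparison with (3.2) gives $v_{k+1}\le\gamma\|[v_k]_+\|+E\theta^k$, and hence
$$v_k\le\Lambda E\theta^k. \tag{4.1}$$

For the lower bound, let $\langle\cdot\rangle$ denote the $w$-weighted average over the support of $Z^\circ(s,\cdot)$. On this support,
$$Z_{k+1}-Z^\circ\ge\lambda(Z_k-Z^\circ)+\gamma Pv_k+\epsilon_k-v_{k+1}.$$
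Put $d_k=\langle Z^\circ-Z_k\rangle$. Then $d_0=0$, and $d_k\ge0$ because the support carries the whole mass of $Z^\circ$. Define the stochastic matrix $P^\circ$ by $P^\circ v=\langle Pv\rangle$. Averaging yields
$$v_{k+1}\ge\gamma P^\circ v_k+d_{k+1}-\lambda d_k-E\theta^k .$$
In the sums $S_k=\sum_{j\le k}\lambda^{k-j}v_j$ the terms $d_j$ telescope, so
$$S_{k+1}\ge\gamma P^\circ S_k+d_{k+1}-\Lambda E\theta^k.$$
It follows that $S_k\ge-\Lambda^2E\theta^k$. By (4.1), $S_{k-1}\le\Lambda^2E\theta^k$. Therefore $v_k=S_k-\lambda S_{k-1}\ge-2\Lambda^2E\theta^k$.

Finally, at each state, $q\mapsto[q-\tau_M(q)]_+$ is the projection onto $\{Z\ge0:\sum_aw_aZ_a=M\}$ in the Euclidean norm with weights $w_a/\sum_{a'}w_{a'}$. In that norm,
$$|Z_{k+1}-Z^\circ|\le\lambda|Z_k-Z^\circ|+3\Lambda^2E\theta^k,$$
which gives the second estimate. ∎

The subproblem is not strongly convex, since $Z$ is unchanged when $V(s)$ and all $h(s,a)$ increase by the same amount. The next lemma gives a linear rate on bounded sets.

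**Lemma 4.2.** *Let $y^\sharp$ minimize $f(\cdot;\bar y)$ over $h\ge0$, and let $y$ be feasible with $\|y-y^\sharp\|\le R$. After $T$ steps of (2.2), the distance to $y^\sharp$ is at most*
$$CR\exp\Big(-\frac T{C(1+R/\min b)}\Big).$$

*Proof.* The problem separates over states, so we fix one state and put $\Delta=y-y^\sharp$. At $y^\sharp$ the derivatives in $V$ and $x$ vanish. The derivatives in $h_a$ are nonnegative, sum to $b$, and vanish unless $h^\sharp_a=0$. If $a_0$ has the largest of them, then
$$f(y)-f(y^\sharp)\ge\frac b{|\mathcal A|}|\Delta h_{a_0}|+\frac{1-\lambda}2\sum_aw_a\big(\Delta x_a^2+(\Delta h_a-\Delta V)^2\big).$$
When $\|\Delta\|\le R'$, we have $|\Delta h_{a_0}|\ge\Delta h_{a_0}^2/R'$. The right side is then at least $|\Delta|^2_{D^{-1}}/(C(1+R'/b))$.

Since $H\prec D^{-1}$, a projected gradient step $y\mapsto y^+$ satisfies [4, Lemma 2.3]
$$|\Delta^+|_{D^{-1}}^2\le|\Delta|_{D^{-1}}^2-2\big(f(y^+)-f(y^\sharp)\big).$$
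Thus all iterates satisfy $\|\Delta\|\le R':=CR$. Combining the two inequalities proves the claim. ∎

We can now state the convergence theorem. Here $y_k$ is the iterate after $k$ periods.

**Theorem 4.3.** *There is a constant $C$ such that, if $\|y_0-y^\circ\|\le R$ and*
$$T\ge C\Big(1+\frac{\Lambda^3R}{\min b}\Big)\log\Lambda,$$
*then $\|y_k-y^\circ\|\le C\Lambda^3R\,\theta^k$ for all $k$.*

*With sampled gradients, the same bound holds with probability at least $1-p_0$ if the batch size in period $k$ is at least $C'\theta^{-2k}\log\frac{k+2}{p_0}$. The constant $C'$ depends on the problem, $T$ and $R$.*

*Proof.* Let $y^\sharp_0=y^\circ$, and let $y^\sharp_{k+1}$ minimize $f(\cdot;y_k)$. We prove by induction that
$$\|y_k-y_k^\sharp\|\le R\theta^k. \tag{4.2}$$
Suppose this holds up to $k$. By Lemma 3.1, the points $y_j^\sharp$ satisfy the recursion of Lemma 4.1 with
$$\epsilon_j=x_j-x_j^\sharp+\gamma P(V_j-V_j^\sharp),\qquad E=2R.$$
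Together with $h^\sharp_{j+1}=[V^\sharp_{j+1}-q_j]_+$, this gives
$$\|y_j^\sharp-y^\circ\|\le C\Lambda^3R\theta^j\qquad(j\le k+1). \tag{4.3}$$
Hence $\|y_k-y^\sharp_{k+1}\|\le C\Lambda^3R\theta^k$. By Lemma 4.2 and the choice of $T$, we obtain $\|y_{k+1}-y_{k+1}^\sharp\|\le\frac12R\theta^{k+1}$. This proves (4.2), and (4.3) gives the stated bound.

At each state, the exact step and the projection are nonexpansive in the $D^{-1}$ norm. Gradient errors of size at most $R\theta^k/(CT)$ in period $k$ therefore move $y_{k+1}$ by at most $\frac12R\theta^{k+1}$, and the induction still works. Until the first violation of this error bound, the iterates remain in a fixed bounded set. By Hoeffding's inequality [10], the first violation occurs in period $k$ with probability at most $p_0/(k+2)^2$. Summing over $k$ completes the proof. ∎

### 4.2. Stability under small step sizes

We now fix $T$ and any positive $\eta_V,\eta_h,\eta_x$, and use the steps $\alpha D$ with $\alpha$ small. Put
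$$\xi=(1-\lambda)x,\qquad\kappa=(1-\lambda)\eta_x,\qquad u=\delta_V+h+\xi.$$
Setting $\bar y=y$ in (2.2) gives the flow
$$\dot V=\eta_V\Big(\sum_awu-b\Big),\qquad\dot h=-\eta_hwu,\qquad\dot\xi=\kappa w\big(\lambda(\delta_V+h)-\xi\big), \tag{4.4}$$
where $h$ is reflected at zero.

A pair $(s,a)$ is *active* if $\delta^\circ(s,a)>0$ and *inactive* if $\delta^\circ(s,a)<0$. The equilibrium is *nondegenerate* if every pair is of one of these types. Near such an equilibrium, a step sets $h=0$ on the active pairs and performs no projection on the others. The period map is therefore locally affine on the face where the active slacks vanish.

We call $y^\circ$ *stable* if the linear part of this map has spectral radius below one, and *unstable* if the radius exceeds one. In the first case all nearby trajectories converge linearly. In the second, all trajectories starting on the face outside a proper affine subspace leave a fixed neighborhood of $y^\circ$.

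The following construction supplies the unstable examples.

**Lemma 4.4.** *Let $G_a$, $a\in\mathcal A$, be complex numbers with $\gamma\sum_a|G_a|>1$. There are a finite state space, a kernel $P$ and a complex vector $v\ne0$ such that*
$$v(s)=\gamma\sum_aG_a(Pv)(s,a)\quad\text{for all }s.$$
*Given $w$, $b$ and a nonempty $\mathcal I\subseteq\mathcal A$, the rewards can be chosen so that the equilibrium is nondegenerate with active set $\mathcal I$ at every state.*

*Proof.* Choose $\omega_a\in\mathbb C$ with $|\omega_a|<1$ and $\gamma\sum_aG_a\omega_a=1$. For large $N$, each $\omega_a$ is a convex combination $\sum_jp_{aj}e^{2\pi ij/N}$. Take $\mathcal S=\mathbb Z_N$, $P(s+j|s,a)=p_{aj}$ and $v(s)=e^{2\pi is/N}$. Then $(Pv)(s,a)=\omega_av(s)$.

For the second assertion, let $r(s,a)=m(s)/\sum_{a'\in\mathcal I}w(s,a')$ for $a\in\mathcal I$, and $r(s,a)=-1$ otherwise. Then $V^\circ=0$ solves (3.2). ∎

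**Theorem 4.5.** *Let $\gamma_c=(2+\lambda)^{-1/2}=(3-\frac1{\beta\mu})^{-1/2}$, and fix any $D$ and $T$.*

1. *If $\gamma\le\gamma_c$, then for every MDP and every $w$, a nondegenerate equilibrium is stable for all sufficiently small $\alpha$.*
2. *If $\gamma>\gamma_c$, there are an MDP and weights $w$ whose equilibrium is nondegenerate and unstable for all sufficiently small $\alpha$. If $\gamma>1/\sqrt2$, one can take $w$ uniform, with one active action at each state.*

*Proof.* The linear part of the period map is $I+\alpha TJ+O(\alpha^2)$, where $J$ is the Jacobian of (4.4) on the face. It suffices to locate the eigenvalues of $J$.

Let $(v,h,\xi)$ be an eigenvector with eigenvalue $z\neq0$, where $\operatorname{Re}z\ge0$. By conjugation we may assume $\operatorname{Im}z\ge0$. Put $\delta=\gamma Pv-v$ and $u=\delta+h+\xi$. At a fixed state, the third equation of (4.4) gives
$$u_a=K_a(\delta_a+h_a),\qquad K_a=1+\frac{\lambda\kappa w_a}{z+\kappa w_a}.$$
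For active actions $h_a=0$, and for inactive ones $zh_a=-\eta_hw_au_a$. Hence $w_au_a=Y_a\delta_a$, where
$$Y_a=w_aK_a\quad(\text{active}),\qquad Y_a=\Big(\frac1{w_aK_a}+\frac{\eta_h}z\Big)^{-1}\quad(\text{inactive}).$$
The number $K_a$ lies in the lower half of the disc with diameter $[1,1+\lambda]$. Therefore $-\varphi\le\arg K_a\le0$, where $\sin\varphi=\lambda/(2+\lambda)$. The sector
$$\Sigma=\{Y\ne0:-\varphi\le\arg Y\le\pi/2\}$$
has opening less than $\pi$, so both it and its image under inversion are closed under addition. Thus all $Y_a$ are well defined and lie in $\Sigma$, as does $z$. The first equation of (4.4) becomes
$$\frac z{\eta_V}v(s)+\sum_aY_a\big(v(s)-\gamma(Pv)(s,a)\big)=0. \tag{4.5}$$
The relations above determine $h$ and $\xi$ linearly from $v$. So $v\ne0$, and conversely every nonzero solution of (4.5) gives an eigenvector.

*Part 1.* Let $e^{i\vartheta}$ bisect $\Sigma$. The cosine of half the opening is
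$$\cos\Big(\frac\pi4+\frac\varphi2\Big)=\sqrt{\frac{1-\sin\varphi}2}=\gamma_c,$$
so $\operatorname{Re}(e^{-i\vartheta}Y)\ge\gamma_c|Y|$ on $\Sigma$. Choose $s$ to maximize $|v(s)|$. Multiplying (4.5) by $e^{-i\vartheta}/v(s)$ and taking real parts gives
$$0\ge\frac{\gamma_c|z|}{\eta_V}+(\gamma_c-\gamma)\sum_a|Y_a|>0,$$
a contradiction.

If $z=0$, then $u=(1+\lambda)(\delta+h)$, and $u$ vanishes on the inactive pairs. Thus $\sum_{a\text{ active}}w_a\delta_a=0$ at every state. Every state has an active action, so $\max|v|\le\gamma\max|v|$. This forces $v=0$ and then $h=\xi=0$. All eigenvalues of $J$ therefore have negative real part.

*Part 2.* Use the same weights and active set at every state, and put
$$G_a(z)=\frac{Y_a}{z/\eta_V+\sum_{a'}Y_{a'}}.$$
Suppose $\gamma\sum_a|G_a(z)|>1$ at a point of the positive imaginary axis. By continuity the same holds at a point with $\operatorname{Re}z>0$. Lemma 4.4 then gives an MDP in which (4.5) has a nonzero solution at that point.

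Take $n_1$ active actions of weight $1$, $n_2$ inactive actions of weight $w'$, and $z=i\kappa\sqrt{1+\lambda}$. The active actions have $Y_a=\sqrt{1+\lambda}\,e^{-i\varphi}$. The inactive ones have $Y_a\to z/\eta_h$ as $w'\to\infty$. Letting next $n_1,n_2\to\infty$ with $n_1/n_2\to\kappa/\eta_h$, we find
$$\sum_a|G_a(z)|\to\frac2{|e^{-i\varphi}+i|}=\frac1{\gamma_c}.$$
This proves the first assertion.

For the second, take one active and $n$ inactive actions, all of weight $1$, and $z=i(1+\lambda)\eta_h/n$. As $n\to\infty$, the active $Y_a$ tends to $1+\lambda$ and the sum of the inactive ones tends to $i(1+\lambda)$. Hence $\sum_a|G_a(z)|\to\sqrt2$. ∎

By Remark 2.1, when $\gamma>\gamma_c$ no choice of step sizes and period makes SCAL stable on all finite MDPs. Increasing $\beta$, which improves the error bound in [15], lowers $\gamma_c$.

### 4.3. The necessary length of the target period

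We next hold the step sizes and the weights fixed, so that the conditioning of the subproblem does not vary, and let $\gamma$ approach one.

**Theorem 4.6.** *Consider MDPs with two actions and $w\equiv1$. Fix $\lambda$ and admissible step sizes. There are positive constants $c,C,T_1$, independent of $\gamma$ and of the MDP, with the following properties.*

1. *If $T\ge C\log\frac2{1-\gamma}$, then on every such MDP, SCAL converges linearly from a neighborhood of $y^\circ$.*
2. *If $T_1\le T\le c\log\frac1{1-\gamma}$, then some such MDP has an unstable equilibrium.*

*Proof.* Part 1 is Theorem 4.3 with $R\le\Lambda^{-3}\min b$.

For part 2, let action 1 be active and action 2 inactive. At one state, let $y=(V,h_2,x_1,x_2)$ and $q_a=\gamma(PV)(s,a)$ denote deviations from equilibrium at the start of a period. On the face, the deviation of the subproblem minimizer is $Ly+Bq$, where
$$Ly=(x_1,\,x_1-x_2,\,0,\,0),\qquad Bq=(q_1,\,q_1-q_2,\,0,\,0).$$
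Note that $L^2=0$ and $LB=0$. The Hessian $H$ is positive definite on the face. Hence $F=I-DH$, restricted to these four coordinates, is diagonalizable with eigenvalues in $(0,1)$. Let $\Phi$ be its $T$-th power. The period map is
$$y^+=Ay+(I-\Phi)Bq,\qquad A=\Phi+(I-\Phi)L .$$
With coordinate vectors $e_V,e_h,e_{x_1}$, define
$$(G_1(\zeta),G_2(\zeta))=e_V^\top(\zeta I-A)^{-1}(I-\Phi)B.$$
Since $A\to L$ as $T\to\infty$, these functions are analytic and uniformly bounded on $|\zeta-1|\le\frac12$ for large $T$. Their Taylor coefficients at $1$ are real. From $I-A=(I-\Phi)(I-L)$ we obtain $G_1(1)=1$, $G_2(1)=0$ and
$$G_2'(1)=(e_V+e_{x_1})^\top(I-\Phi)^{-1}e_h=\sum_{j\ge0}g(jT),\qquad g(t)=(e_V+e_{x_1})^\top F^te_h .$$
Here $g(0)=0$ and $g(1)=\eta_V\ne0$. As $g$ is a nonzero combination of decaying exponentials, $g(t)\sim c_*\nu^t$ for some $c_*\neq0$ and $\nu\in(0,1)$. Hence $G_2'(1)\sim c_*\nu^T$.

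For small $t>0$, Taylor's formula gives
$$|G_1(1+it)|+|G_2(1+it)|\ge1+|G_2'(1)|\,t-Ct^2 .$$
Choose $t=|G_2'(1)|/(2C)$ and $\zeta=1+it$. For $T\ge T_1$, with $T_1$ large, the right side is at least $1+\nu^{3T}$. If also $1-\gamma\le\nu^{4T}$, then $\gamma(|G_1(\zeta)|+|G_2(\zeta)|)>1$.

Take $P$, $r$ and $v$ from Lemma 4.4. The vector
$$y(s)=\gamma(\zeta I-A)^{-1}(I-\Phi)B\,(Pv)(s,\cdot)$$
has $V$-component $v$. It is therefore an eigenvector of the period map with eigenvalue $\zeta$, and $|\zeta|>1$. This proves part 2 with $c=1/(4\log\nu^{-1})$. ∎

### 4.4. Divergence on a six-state problem

Local instability leaves open the possibility that the iterates only oscillate near the equilibrium. We now show that they can be unbounded.

The MDP $\mathcal M_n$ has states $s_j,s_j'$ for $j\in\mathbb Z_3$, actions $0,\dots,n$, and zero rewards. Its transitions are deterministic:

| State | Actions | Successor | Weight of each action | Slack and multiplier |
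|---|---|---|---|---|
| $s_j$ | $0$ | $s'_{j+1}$ | $1$ | $h_0,\xi_0$ |
| $s_j$ | $1,\dots,n$ | $s'_j$ | $1$ | $h_1,\xi_1$ |
| $s'_j$ | $0,\dots,n$ | $s_j$ | $1/(n+1)$ | $h_2,\xi_2$ |

Actions in the same row at the same state are called *parallel*. The last column names their common variables when these agree, with the index $j$ suppressed. We write $U_j=V(s_j)$, $X_j=V(s'_j)$ and $e_j=X_{j+1}-X_j$.

For large $n$, the slack $h_1$ acts as a velocity for $X_j$, and a violation of the constraint of action $0$ increases this velocity. The limiting system is
$$X_j'=p_j,\qquad p_j'=[e_j]_+,\qquad j\in\mathbb Z_3. \tag{4.6}$$
It describes three particles, each of which accelerates while it is behind the next. The differences $\chi=(e,e')$ evolve autonomously. Since $\sum_je_j=0$, the quantity
$$\Omega=-\sum_je_{j+1}p_j$$
is a quadratic form in $\chi$. We scale the Euclidean norm so that $|\Omega(\chi)|\le|\chi|^2$.

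**Lemma 4.7.** *There is $c_0>0$ such that every solution of (4.6) satisfies*
$$\Omega(\chi(4))\ge\Omega(\chi(0))+c_0|\chi(0)|^2.$$

*Proof.* Since $\sum_j(p_{j+2}-p_{j+1})p_j=0$, we have $\Omega'=-\sum_je_{j+1}[e_j]_+$. If two coordinates $e_j,e_{j+1}$ are positive, then $\Omega'=e_{j+1}^2>0$. If only $e_j$ is positive, then $\Omega'=-e_je_{j+1}\ge0$. Thus $\Omega'\ge0$, with equality only on the three rays generated by $(1,0,-1)$ and its cyclic shifts.

Suppose that $\chi(0)\neq0$ and that $e$ stays on these rays during $[0,4]$. If $e$ vanished at an interior time, then $e'\neq0$ there by uniqueness, and both $e'$ and $-e'$ would lie on the rays. No two of the rays are opposite, so this is impossible. Hence, for one $j$, we have $e_j>0$ and $e_{j+1}=0$ throughout $(0,4)$. Then $e_j''=-e_j$, which cannot have a positive solution on an interval longer than $\pi$.

So $\Omega(\chi(4))>\Omega(\chi(0))$ whenever $\chi(0)\ne0$. Positive homogeneity and compactness give $c_0$. ∎

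To transfer this growth to SCAL we use an instability function in the manner of Chetaev [5]. Call a continuous, positively homogeneous map $\Psi$ of a closed cone into itself *expanding* if there are $c_1,c_2>0$ and a quadratic form $W$, positive somewhere on the cone, such that
$$W(\Psi y)\ge(1+c_1)W(y)+c_2|y|^2\quad\text{for all }y\text{ in the cone}. \tag{4.7}$$
This inequality persists, with $c_2/2$ in place of $c_2$, when $\Psi y$ is changed by a sufficiently small multiple of $|y|$.

We also use the reflection map $\Gamma(g)(t)=g(t)+\sup_{t'\le t}[-g(t')]_+$; see [22]. It fixes nonnegative paths and is $2$-Lipschitz in the supremum norm. The reflected equation in (4.4) means $h=\Gamma(h(0)-\eta_h\int wu)$. Picard iteration and Gronwall's inequality give a unique solution, which is Lipschitz in the initial point.

**Lemma 4.8.** *Fix $\lambda$ and the step sizes. For large $n$, there is $t_*>0$ such that the time-$t_*$ map of (4.4) on $\mathcal M_n$, with $\gamma=1$ and $b=0$, is expanding. The form $W$ can be chosen with $W(y)\le C|V||y|$.*

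*Proof.* Consider two solutions of the $(h,\xi)$-equations of one action of weight $w$, driven by residuals $\delta$ and $\tilde\delta$. Define their distance by $d^2=\lambda\Delta h^2/\eta_h+\Delta\xi^2/\kappa$. In the derivative of $d^2$ the terms $\Delta h\,\Delta\xi$ cancel, and reflection can only decrease $\Delta h^2$. Hence, for some $\sigma>0$,
$$\dot d\le w\big(-\sigma d+C|\delta-\tilde\delta|\big). \tag{4.8}$$
For constant $\delta$ the rest point is $([-\delta]_+,\lambda[\delta]_+)$, where $u=(1+\lambda)[\delta]_+$.

*Step 1: the limit $n\to\infty$.* Assume for now that parallel actions have equal variables. This property is preserved by the flow. We have
$$u_0=X_{j+1}-U+h_0+\xi_0,\qquad u_1=X-U+h_1+\xi_1,\qquad u_2=U-X+h_2+\xi_2,$$
$$\dot U=\eta_V(u_0+nu_1),\qquad\dot X=\eta_Vu_2,\qquad\dot\xi_i=\kappa w_i\big(\lambda u_i-(1+\lambda)\xi_i\big),$$
with $w_0=w_1=1$ and $w_2=1/(n+1)$. Put
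$$\varepsilon=n^{-1/2},\qquad\omega=\sqrt{(1+\lambda)\eta_V\eta_h},\qquad t_*=\frac4{\omega\varepsilon},\qquad p=\frac{\eta_V(h_1+h_2+\xi_2)}{\omega\varepsilon}.$$
We use the scaled coordinates $(X,U,h_0,\xi_0,h_1/\varepsilon,\xi_1/\varepsilon,h_2/\varepsilon,\xi_2/\varepsilon)$, which range over a cone independent of $n$. Start in the unit ball, and consider times $t\le t_*$ before the trajectory leaves the ball of radius $R$. In this step, constants in $O(\cdot)$ may depend on $R$, while $C$ depends on neither $R$ nor $n$.

Differentiating $u_1$ gives $\dot u_1=-\eta_Vnu_1+O(1)$. Consequently,
$$|u_1|\le Ce^{-\eta_Vnt}+O(\varepsilon^2),\qquad|\xi_1|\le C\varepsilon e^{-\kappa t}+O(\varepsilon^2). \tag{4.9}$$
The identities $U-X=h_1+\xi_1-u_1$ and $\eta_Vu_2=\omega\varepsilon p+\eta_V(\xi_1-u_1)$ then give
$$|U-X|+|u_2|\le Ce^{-\eta_Vnt}+O(\varepsilon),\qquad X(t)=X(0)+\omega\varepsilon\int_0^tp+O(\varepsilon). \tag{4.10}$$
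Since $w_2\le\varepsilon^2$ and $\int_0^t(|u_2|+|\xi_2|)=O(1)$, the coordinates $h_2/\varepsilon$ and $\xi_2/\varepsilon$ change by $O(\varepsilon)$.

The residual of action $0$ is $e_j-(U-X)$. The distance from $(h_0,\xi_0)$ to the moving rest point for $e_j$ obeys (4.8) with forcing $C(|U-X|+|\dot e_j|)$. By (4.10),
$$\big|(h_0,\xi_0)-([-e_j]_+,\lambda[e_j]_+)\big|\le Ce^{-\sigma t}+O(\varepsilon). \tag{4.11}$$
In particular, $\int_0^t|u_0-(1+\lambda)[e_j]_+|=O(1)$. Using $nu_1=\dot U/\eta_V-u_0$, we find
$$-\frac{\eta_h}\varepsilon\int_0^tu_1=(1+\lambda)\eta_h\varepsilon\int_0^t[e_j]_++O(\varepsilon).$$
The main term is nonnegative, so reflection changes $h_1/\varepsilon$ by only $O(\varepsilon)$. Hence
$$p(t)=p(0)+\omega\varepsilon\int_0^t[e_j]_++O(\varepsilon). \tag{4.12}$$

By (4.10), (4.12) and Gronwall's inequality, $(X,p)$ is within $O(\varepsilon)$ of the solution of (4.6) at time $\omega\varepsilon t$. All scaled coordinates are therefore bounded by $C+O(\varepsilon)$. If we fix $R>C$, the trajectory does not leave the ball before $t_*$ when $n$ is large. The estimates also show that the time-$t_*$ maps converge to a map $\Psi_0$, uniformly on the unit ball.

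*Step 2: the limit map is expanding.* Change coordinates linearly to $(\chi,\upsilon)$. Here $\chi$ consists of the differences of $X$ and of $p$. The vector $\upsilon$ consists of the means of $X$ and $p$, and of
$$h_2/\varepsilon,\quad\xi_2/\varepsilon,\quad U-X,\quad\xi_1/\varepsilon,\quad h_0,\quad\xi_0.$$
Under $\Psi_0$, the two means undergo a shear, up to terms $O(|\chi|)$. The coordinates $h_2/\varepsilon$ and $\xi_2/\varepsilon$ are unchanged, and the other four become $O(|\chi|)$ by (4.9)–(4.11). Thus $\upsilon^+=\Xi\upsilon+O(|\chi|)$ for a matrix $\Xi$ of spectral radius one. In a suitable Euclidean norm,
$$|\upsilon^+|^2\le(1+c_0/4)|\upsilon|^2+C|\chi|^2.$$
Let $W_0=\Omega(\chi)-\nu|\upsilon|^2$ with $\nu>0$. By Lemma 4.7,
$$W_0(\Psi_0y)-(1+c_0/2)W_0(y)\ge(c_0/2-C\nu)|\chi|^2+\frac{\nu c_0}4|\upsilon|^2 .$$
For small $\nu$ this is (4.7). The cone contains points with $\Omega>0$, since $X$ and $\xi_2$ are unconstrained, so $W_0$ is positive somewhere when $\nu$ is small. By Step 1, (4.7) also holds for the time-$t_*$ map $\Psi$ when $n$ is large. We fix such an $n$, and constants may now depend on it.

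*Step 3: unequal parallel actions.* Let $\mathsf Sy$ be obtained from $y$ by averaging $(h,\xi)$ over parallel actions. Let $\psi(y)^2$ be the sum of $d^2$ over all pairs of parallel actions, so that $\psi(y)$ is comparable to $|y-\mathsf Sy|$. Parallel actions have the same residual, so $\psi(\Psi y)\le\psi(y)$ by (4.8). Since $\Psi$ is Lipschitz and $\mathsf S\Psi\mathsf S=\Psi\mathsf S$, we also have $|\mathsf S\Psi y-\Psi\mathsf Sy|\le C\psi(y)$.

For $W(y)=W_0(\mathsf Sy)-C_1\psi(y)^2$, it follows that
$$W(\Psi y)-(1+c_1)W(y)\ge c_2|\mathsf Sy|^2-C\psi(y)\big(|\mathsf Sy|+\psi(y)\big)+c_1C_1\psi(y)^2.$$
For large $C_1$, the right side is at least a positive multiple of $|y|^2$. Finally, $W\le\Omega\le C|V||y|$. ∎

We return to the discrete method with $\gamma<1$ and $b>0$. At step $t$ it uses the step matrix $\alpha_tD$.

**Theorem 4.9.** *Fix $\lambda$, $\eta_V,\eta_h,\eta_x$ and $T$. There are $n$, $\gamma_0<1$ and $\bar\alpha,c,C>0$ with the following property. For every $\gamma\in[\gamma_0,1)$ and every $b>0$, there is a nonempty open set of initial points on $\mathcal M_n$ such that, whenever $0<\alpha_t\le\bar\alpha$ and $\sum_t\alpha_t=\infty$, there are times $t_k$ with*
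$$\sum_{t<t_k}\alpha_t\le Ck,\qquad|V_{t_k}|\ge c\,|b|\,e^{ck}\qquad(k\ge1).$$
*With sampled gradients and any batch size, the same conclusion holds with probability at least $1-C\sum_t\alpha_t^2$.*

*Proof.* Take $n$, $t_*$, $\Psi$ and $W$ from Lemma 4.8. Divide the iterations into blocks $[t_k,t_{k+1})$ of whole periods, such that the sum of $\alpha_t$ over each block lies in $[t_*,t_*+T\bar\alpha]$.

Consider a block that starts at $y$, with $|y|\ge|b|$, and ends at $y^+$. The exact and sampled gradients grow at most linearly. Hence all iterates in the block are bounded by $C|y|$, and each differs from its target by at most $C\bar\alpha|y|$.

The projected recursion for $h$ is exactly $\Gamma$ applied to the partial sums of its increments. The interpolated iterates therefore solve the integral form of the flow of Lemma 4.8, up to errors from the step size, the target lag, $1-\gamma$, $b$ and the noise. The Lipschitz property of $\Gamma$ and Gronwall's inequality give
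$$|y^+-\Psi y|\le C\Big((1-\gamma+\bar\alpha)|y|+|b|+\max_t|\mathcal N_t|\Big), \tag{4.13}$$
where $\mathcal N_t$ is the martingale of gradient errors in the block, weighted by the step sizes. It vanishes for exact gradients.

Choose $1-\gamma_0$, $\bar\alpha$ and $\epsilon'>0$ small, and $C_2$ large. Suppose that $W(y)>C_2|b|^2$ and $\max_t|\mathcal N_t|\le\epsilon'|y|$. Then the right side of (4.13) is a small multiple of $|y|$, and (4.7) gives
$$W(y^+)\ge(1+c_1)W(y)+\frac{c_2}2|y|^2. \tag{4.14}$$
The set $\{W>C_2|b|^2\}$ has nonempty interior in the cone $h\ge0$. Starting from it, (4.14) applies in every block, provided that the noise bound holds in every block. By Doob's inequality [9], the conditional probability that this bound fails in a block is at most $C\sum_{t_k\le t<t_{k+1}}\alpha_t^2$. A union bound gives the stated probability.

On the resulting event, $W(y_{t_k})\ge(1+c_1)^kC_2|b|^2$. Moreover, (4.14) gives $|y^+|^2\le C|y|^2\le CW(y^+)$. Combining this with $W(y^+)\le C|V^+||y^+|$ yields $|V^+|\ge c\sqrt{W(y^+)}$, which completes the proof. ∎

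## 5. Conclusion

The value target changes SCAL from a proximal point method for the dual LP into a thresholded value iteration with memory. This iteration converges for every discount factor if each subproblem is solved accurately enough. The target period is essential even for tables: with a fixed period and small steps, stability can be lost as soon as $\gamma>(3-\frac1{\beta\mu})^{-1/2}$, and for $\gamma$ near one the values can grow without bound. These findings are consistent with the theorems of [15], which concern the iteration without a value target.

Two questions remain open. The stability statement below $\gamma_c$ is local, and we do not know the largest discount factor for which small steps give global convergence. The period in Theorem 4.3 depends on the initial distance, and we do not know whether this dependence can be removed.
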